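# On the consistency theorem for rank-one multi-target linear regression: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Courrieu (2021) states that the rank-one multi-target regression estimator is unbiased, and that it converges in mean square as the number of targets or of items grows. We prove this theorem, under its printed hypotheses, in a few lines, because these hypotheses force the noise to vanish. Once they are relaxed to admit noise, unbiasedness holds only when the estimator is exact, and convergence in the number of targets can fail. We restore this convergence by assuming that the projected residues are asymptotically spherical, which is the case if the residue vectors are independent and identically distributed with spherical covariance. Convergence in the number of items needs no such addition. The proof rests on a difference of two squares and one variance computation.

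**Key words.** multi-target linear regression; redundancy analysis; estimator consistency; bias; elementary proof

## 1. Introduction

Let $X\in R^{m\times n}$ hold the centred values of $n$ regressors on $m$ items, and let $T\in R^{m\times d}$ hold $d$ targets $T_1,\dots,T_d$. Rank-one multi-target regression [5] looks for

$$w=\arg\max_{v\in R^n}\ \sum_{k=1}^d r^2(Xv,T_k),\tag{1}$$

where $r$ is the Pearson correlation. In [5] the matrix $T$ is *standardized*, meaning that its columns are centred and have unit norm. With the scale of $w$ fixed, the problem then reads

$$w=\arg\max_{\|Xv\|=1}\|T'Xv\|^2.\tag{2}$$

We take (2) as the definition of $w$, whether or not $T$ is standardized.

The main result of [5], its Theorem 2, says that $w$ is unbiased and converges in mean square as $d\to\infty$ and as $m\to\infty$. Its proof passes through an eigenproblem, two lemmas and a least-squares system built from a Kronecker product. That system depends on the data but is treated as fixed, so the argument does not cover noisy targets.

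We first prove the theorem as printed (Theorem 2). This case turns out to be noiseless, so we then treat the model with noise (Theorem 3). There the printed conclusions cannot all be kept: Section 4.2 gives a counterexample both to unbiasedness and to convergence in $d$. We prove convergence in $d$ under one further hypothesis, H4, and convergence in $m$ without it. Both proofs are entirely contained in Section 3.

The criterion (1) is that of redundancy analysis [10], a form of reduced-rank regression [8]. Convergence in $d$ for fixed $m$ is closely related to the consistency of principal components in short panels [1, 4, 7], from which H4 is adapted. Our one lemma is a known inequality of Davis–Kahan type [6, 12], proved here by shortening the variational argument of [9, 11]. Section 5 compares the proofs.

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\mathbf 1$ for the vector of $m$ ones, $J=I_m-\mathbf 1\mathbf 1'/m$ for the centring matrix, and $P$ for the orthogonal projector on the range of $X$, so that $PJ=P$. Finally, $S=PTT'P$.

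## 2. Problem solution

We recall how $w$ is computed ([10]; Theorem 1 of [5]). Section 3 does not use this result. Let $X\ne0$, and let $X^-$ be any generalized inverse such that $XX^-=P$, for instance a $\{1,2,3\}$-inverse.

**Theorem 1.** The maximum in (2) is the largest eigenvalue $\lambda_{\max}$ of $PTT'$, and every solution satisfies $SXw=\lambda_{\max}Xw$. If $\lambda_{\max}>0$, every associated unit eigenvector $y$ of $PTT'$ gives a solution $w=X^-y$.

*Proof.* On the range of $X$, the matrix $PTT'$ acts as the symmetric matrix $S$, whose quadratic form there is $\|T'y\|^2$. By Rayleigh's principle, the unit maximizers are the dominant eigenvectors in that range. An eigenvector of $PTT'$ with a non-zero eigenvalue lies in the range, so $XX^-y=y$. □

## 3. Statistical model and consistency of the estimator

### 3.1 Statistical model

The model of [5] is

$$T_k=\alpha_kX\omega+\xi_k,\qquad k=1,\dots,d,\tag{3}$$

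with the following hypotheses, where $\delta_{kl}$ is the Kronecker symbol.

- **H1:** $E(\xi_k)=0$.
- **H2:** $E(\xi_k\xi_l')=\delta_{kl}\,\sigma^2I_m$.
- **H3:** $\operatorname{rank}(X)=n$.

Set

$$u=X\omega,\qquad y=Xw,\qquad A=\sum_{k=1}^d\alpha_k^2.$$

As in [5] (the remark after its Theorem 2, and its Section 7.1), $\omega$ is on the same scale as $w$, that is, $\|u\|=1$. Convergence in $d$ would be impossible otherwise. The arbitrary sign of $w$ is chosen so that $y'u\ge0$. Any remaining tie is broken measurably.

The problem is called *not insubstantial* if the $\alpha_k$ are an independent and identically distributed (i.i.d.) sample from a law that is not concentrated at zero. The law of large numbers, applied to $\min(\alpha_k^2,1)$, then gives

$$\liminf_{d\to\infty}A/d>0.\tag{4}$$

Expectations are taken for given $X$ and $\alpha_k$, and limits hold for almost every draw of these quantities. When $d$ grows, $X$ is fixed. When $m$ grows, $n$ is fixed and the rows of $X$, before centring, are i.i.d.

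### 3.2 The theorem as printed

**Theorem 2** (Theorem 2 of [5]). Let $T$ be standardized, assume H1–H3, and let the problem be not insubstantial. Then:

(i) $E(w)=\omega$;

(ii) $\lim_{d\to\infty}E\|w-\omega\|^2=0$;

(iii) $\lim_{m\to\infty}E\|w-\omega\|^2=0$, if the regressors have finite second moments.

*Proof.* Both $T_k$ and $u$ are centred, so $\mathbf 1'\xi_k=0$. By H2, $m\sigma^2=E[(\mathbf 1'\xi_k)^2]=0$. Hence, almost surely, $\xi_k=0$ and $T_k=\pm u$. The criterion (2) equals $d\,(u'Xv)^2$, so $y=u$, and H3 gives $w=\omega$. All three assertions follow. □

### 3.3 The model with noise

To admit noise, one must either drop the centring of $T$ or replace $I_m$ by $J$ in H2. Both options imply the following condition on the projected residues $e_k=P\xi_k$, which also allows unequal variances.

- **H2′:** $E(e_ke_l')=\delta_{kl}\,\sigma_k^2P$, where $0\le\sigma_k\le\sigma$ and $\sigma$ does not depend on $d$.

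Define

$$g=\sum_{k=1}^d\alpha_ke_k,\qquad N=\sum_{k=1}^de_ke_k',\qquad \rho=\min_{\tau\in R}\|N-\tau P\|.$$

Under H2′, the mean of $N/d$ is a multiple of $P$. The further hypothesis asks that $N/d$ itself be close to such a multiple.

- **H4:** $\rho/d\to0$ in probability as $d\to\infty$.

### 3.4 Consistency of the estimator

**Lemma 1.** Write $S=a\,uu'+\tau P+D$, with any $a>0$ and any real $\tau$. Then $\|y-u\|\le\sqrt8\,\|D\|/a$.

*Proof.* The vectors $p=y-u$ and $q=y+u$ lie in the range of $X$. Since $y$ and $u$ are unit vectors with $y'u\ge0$,

$$p'q=0,\qquad p'u=-\|p\|^2/2,\qquad u'q=\|q\|^2/2\ge1.$$

By (2), $y$ scores at least as well as $u$. Factoring the difference of squares gives

$$0\le\|T'y\|^2-\|T'u\|^2=p'Sq\le-\frac a4\|p\|^2\|q\|^2+\|p\|\,\|D\|\,\|q\|.$$

Thus $a\|p\|\,\|q\|\le4\|D\|$, and $\|q\|\ge\sqrt2$ gives the result. □

**Theorem 3.** Assume H1, H2′ and H3, and let the problem be not insubstantial. The matrix $T$ need not be standardized. Then:

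(i) $E(w)=\omega$ if and only if $w=\omega$ almost surely;

(ii) $\lim_{d\to\infty}E\|w-\omega\|^2=0$, if H4 holds;

(iii) $\lim_{m\to\infty}E\|w-\omega\|^2=0$, if the regressors have finite second moments.

*Proof.* If $E(w)=\omega$, then $E\|y-u\|^2=2-2u'E(y)=0$, so $w=\omega$ almost surely by H3. The converse is clear, which proves (i).

Let $\mu>0$ be the smallest eigenvalue of $X'X$. Then

$$\mu\|w-\omega\|^2\le\|y-u\|^2\le2.\tag{5}$$

Since $PT_k=\alpha_ku+e_k$, we have $S=Auu'+ug'+gu'+N$. When $A>0$, Lemma 1 and H2′ give, respectively,

$$\|y-u\|\le\sqrt8\ \frac{2\|g\|+\rho}{A},\qquad E\|g\|^2=n\sum_{k=1}^d\alpha_k^2\sigma_k^2\le n\sigma^2A.\tag{6}$$

By (4) and H4, both $\|g\|/A$ and $\rho/A$ tend to $0$ in probability. Bounded convergence in (5) proves (ii).

As $m\to\infty$, $X'X/m$ tends almost surely to the covariance matrix of the regressors. This matrix is regular, since otherwise a non-trivial combination of the regressors would be constant, contradicting H3. Hence $\mu\to\infty$, and (5) proves (iii). □

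**Remark 1.** Assertion (iii) only reflects the normalization, which shrinks both $w$ and $\omega$ as $m$ grows. Inequality (6) also gives a statement that is free of this effect. Indeed $\rho\le\|N\|\le\sum_k\|e_k\|^2$, so for $A>0$, and without H4,

$$E\|X(w-\omega)\|^2\le\sqrt2\,E\|y-u\|\le8\sqrt{n\sigma^2/A}+4nd\,\sigma^2/A.$$

For fixed $n$ and $d$, this tends to $0$ whenever $\sigma^2/A\to0$. For example, let $T$ be standardized with $E(\xi_k\xi_k')=\sigma_k^2J$. Then $1=\alpha_k^2+(m-1)\sigma_k^2$, so one may take $\sigma^2=1/(m-1)$.

**Remark 2.** Under a symmetry assumption, the direction of $w$ is unbiased. Suppose that the solution with $y'u\ge0$ is almost surely unique, and that applying $Q=2uu'-I_m$ to all the residues preserves their joint law. This operation turns $T$ into $QT$ and $y$ into $Qy$. Hence $E(y)=QE(y)$, which gives $E(w)=\kappa\omega$ with $\kappa=1-E\|y-u\|^2/2$.

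## 4. Scope of the hypothesis H4

### 4.1 Independent targets

**Corollary 1.** Assume H1, H2′ and H3. Then H4 holds in each of the following cases:

(a) the vectors $\xi_k$ are i.i.d.;

(b) they are pairwise independent and $\sup_kE\|e_k\|^4<\infty$;

(c) they are pairwise independent and $T$ is standardized.

In case (c), if $A>0$, one also has

$$E\|X(w-\omega)\|^2\le128\,n\sigma^2d/A^2.\tag{7}$$

*Proof.* In case (a), $N/d\to\sigma_1^2P$ by the law of large numbers. Under pairwise independence, variances add, so

$$E(\rho^2)\le E\|N-E(N)\|^2\le\sum_kE\|e_k\|^4.$$

This settles (b). In case (c), $|\alpha_k|=|E(u'T_k)|\le1$, so $A\le d$ and $\|e_k\|\le2$. Therefore $E(\rho^2)\le4n\sigma^2d$, which gives H4. Finally, (6) yields $\|y-u\|^2\le(64\|g\|^2+16\rho^2)/A^2$, and taking expectations gives (7). □

With $\sigma^2=1/(m-1)$ as in Remark 1, and $A/d$ bounded away from zero, the bound (7) is of order $n/(md)$. Rate-optimal bounds for i.i.d. sub-Gaussian noise are given in [3].

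### 4.2 A counterexample

Take $m=3$ and $n=2$. Let the columns $u,v$ of $X$ be an orthonormal basis of the plane of centred vectors, and let $\omega=(1,0)'$. Draw one fair random sign $\eta$, and set

$$z=(u+\eta\sqrt3\,v)/2.$$

Given $\eta$, let the $T_k$ be independent and equal to $u$, $z$, $-z$ with probabilities $1/2$, $1/4$, $1/4$. The matrix $T$ is standardized.

Since $E(T_k\mid\eta)=u/2$, model (3) holds with $\alpha_k=1/2$, and the residues have mean zero and are uncorrelated across targets. Moreover,

$$E(\xi_k\xi_k')=\tfrac12uu'+\tfrac18(uu'+3vv')-\tfrac14uu'=\tfrac38J.$$

So H1, H3 and the centred version of H2 hold, and the problem is not insubstantial.

Almost surely, $TT'/d\to(uu'+zz')/2$. The dominant eigenvalue of this limit is simple, with unit eigenvectors $\pm(u+z)/\sqrt3$. Every limit point of $y$ maximizes the limiting quadratic form and has a non-negative inner product with $u$. Thus $y\to(u+z)/\sqrt3$ and $y'u\to\sqrt3/2$. Since $X'X=I_2$, bounded convergence gives

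$$\lim_{d\to\infty}E\|w-\omega\|^2=2-\sqrt3>0.$$

Unbiasedness fails for every $d$. With probability $2^{-d}$ all the targets equal $\pm z$, and then $y=z\ne u$, so $E(w)\ne\omega$ by Theorem 3(i). If $\eta$ is drawn afresh for each target, the targets become i.i.d. and convergence returns by Corollary 1. The bias remains, since all the targets still equal $\pm(u+\sqrt3v)/2$ with positive probability.

The example also covers the option of keeping H2 verbatim for uncentred targets. Add $\varepsilon_k\mathbf 1/\sqrt8$ to $T_k$, where the $\varepsilon_k$ are further independent fair signs. Then $E(\xi_k\xi_l')=\frac38\delta_{kl}I_3$, while the criteria (1) and (2) are unchanged.

### 4.3 Necessity

The next result adapts Theorem 4 of [1] to the present model; see also [7, Section 2.3.1].

**Theorem 4.** Fix $X$, the $\alpha_k$ and the $\xi_k$, satisfying H1, H2′, H3, (4) and $A=O(d)$. For each $\omega$ with $\|X\omega\|=1$, define $T$ by (3), without standardizing it. Then $E\|w-\omega\|^2\to0$ as $d\to\infty$ for every such $\omega$ if and only if H4 holds.

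*Proof.* Sufficiency is Theorem 3(ii), whose proof uses the sampling of the $\alpha_k$ only through (4). For necessity, note that $\rho=0$ if $n=1$. Otherwise, let $u,v$ be orthonormal vectors in the range of $X$, and use the model with $X\omega=u$. Since $Sy=\lambda_{\max}y$,

$$|v'g+v'Nu|=|v'Su|=|v'S(u-y)+\lambda_{\max}v'(y-u)|\le2\|S\|\,\|y-u\|.$$

Here $E\|S\|\le E\operatorname{Trace}(S)\le A+nd\sigma^2=O(d)$, while $y-u$ and $g/d$ tend to $0$ in probability. Hence $v'Nu/d\to0$ in probability.

Take an orthonormal basis $b_1,\dots,b_n$ of the range. For $i\ne j$, apply this conclusion to the pair $b_i,b_j$ and to the pair $(b_i\pm b_j)/\sqrt2$. In that basis, the off-diagonal entries of $N/d$ and the differences between its diagonal entries tend to $0$ in probability. Choosing $\tau=b_1'Nb_1$ gives H4. □

## 5. Relation with earlier proofs

The proof in [5] writes $w=X^\dagger Tc$, where $X^\dagger=(X'X)^{-1}X'$ and $c=T'y/\lambda_{\max}$, and then computes moments as though $c$ were fixed. For a vector $c$ that really is fixed, with $\sum_kc_k\alpha_k=1$, the computation takes one line. Under H1–H3, the error

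$$X^\dagger Tc-\omega=X^\dagger\sum_kc_k\xi_k$$

has mean zero and mean squared norm $\sigma^2\|c\|^2\operatorname{Trace}((X'X)^{-1})$. Substituting $\|c\|^2=1/\lambda_{\max}$ gives formula (13) of [5]. For the ideal weights $c_k=\alpha_k/A$, this error is $X^\dagger g/A$. The calculation in [5] therefore corresponds to the term $g$ in (6). It misses the term $\rho$, which arises because $c$ is computed from the same residues.

Other routes to consistency use more machinery:

- The factor-model proofs [1, 2, 7] work with the eigenvalue equation or with the spectrum of a limiting matrix. The expansion of $S$ used before (6) is standard in that literature.
- Lemma 1 follows, with the same constant, from Corollary 3 of [12], whose proof uses eigenvalue perturbation inequalities.
- The closest arguments are those of Vu and Lei [11] and of Rigollet and Hütter [9], from which we take the idea of comparing the criterion at $y$ and at $u$. They bound the curvature of the criterion, estimate a matrix inner product with $yy'-uu'$, and convert the resulting sine into a distance.

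In Lemma 1, the factorization through $y-u$ and $y+u$ merges these last three steps into one display. The spherical part of the noise drops out because these two vectors are orthogonal.

## 6. Conclusion

The consistency theorem of [5] holds as printed, with a proof of a few lines, because its hypotheses exclude noise. When noise is admitted through H2′, the estimator is biased unless it is exact, and it converges in the number of items if the regressors have finite second moments. It converges in the number of targets if the problem is not insubstantial and H4 holds, in particular for the independent targets of Corollary 1. Uncorrelated residues alone are not enough for this.

## References

[1] Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica, 71(1)*, 135–171.

[2] Bai, J., & Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

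[3] Cai, T.T., & Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *The Annals of Statistics, 46(1)*, 60–89.

[4] Connor, G., & Korajczyk, R.A. (1986). Performance measurement with the arbitrage pricing theory: A new framework for analysis. *Journal of Financial Economics, 15(3)*, 373–394.

[5] Courrieu, P. (2021). On the convergence of rank-one multi-target linear regression. *Statistics*. doi: 10.1080/02331888.2021.1891236.

[6] Davis, C., & Kahan, W.M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis, 7*, 1–46.

[7] Fortin, A.-P., Gagliardini, P., & Scaillet, O. (2022). Eigenvalue tests for the number of latent factors in short panels. arXiv:2210.16042.

[8] Izenman, A.J. (1975). Reduced-rank regression for the multivariate linear model. *Journal of Multivariate Analysis, 5*, 248–264.

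[9] Rigollet, P., & Hütter, J.-C. (2023). *High-Dimensional Statistics*. Lecture notes, arXiv:2310.19244.

[10] van den Wollenberg, A.L. (1977). Redundancy analysis: An alternative for canonical correlation analysis. *Psychometrika, 42*, 207–219.

[11] Vu, V.Q., & Lei, J. (2012). Minimax rates of estimation for sparse PCA in high dimensions. *Proceedings of AISTATS 2012*. arXiv:1202.0786.

[12] Yu, Y., Wang, T., & Samworth, R.J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika, 102(2)*, 315–323. Numbering as in arXiv:1405.0680.
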